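\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{prob}[thm]{Problem}
\theoremstyle{definition}
\newtheorem{exmp}[thm]{Example}
\newtheorem*{exmpc}{Example 2.2 (continued)}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\T}{^{\rm T}}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\ini}{in}
\DeclareMathOperator{\adeg}{arith-deg}

\title{The minimum number of primal feasible bases of minimum cost flow problems on acyclic tournament graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The primal feasible bases of a nondegenerate unimodular program correspond to the standard pairs of an initial ideal of its dual. Using this correspondence, Ishizeki, Nakayama and Imai proved that a minimum cost flow problem on the acyclic tournament graph with $d$ vertices has $\Omega(2^{\lfloor d/6\rfloor})$ primal feasible bases. In this paper we find the exact minimum for every $d$, together with all generic supply vectors attaining it. The minimum lies between $4^{d-1}/d^2$ and $4^{d-1}/d^{1.83}$, and equals $4^{d-1}/d^2$ when $d$ is a power of two. We prove more strongly that one flow polytope, defined by the complete binary tree, minimizes every entry of the $h$-vector, and hence the number of faces of every dimension, over all generic supplies. The proof has two ingredients. One is a reduction to the facets of the cone of right-hand sides, which gives the minimum number of feasible bases for every unimodular matrix with bounded feasible regions. The other is a coefficientwise inequality for products of $q$-integers. We also show that reduced Gr\"obner bases of the primal and dual problems can have exponential size, which answers two questions of the same authors.
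\end{abstract}

\section{Introduction}

An integer program can be studied through an initial ideal of its toric ideal. The minimal generators lead to the Gr\"obner basis algorithm of Conti and Traverso~\cite{CT}, and the monomials outside the ideal lead to the standard pair method of Ho\c{s}ten and Thomas~\cite{HT99}. For a unimodular matrix, the number of standard pairs, called the arithmetic degree, is the number of vertices of a polyhedron. Extremal questions about these ideals are then questions about feasible bases of linear programs.

Ishizeki, Nakayama and Imai~\cite{INI} studied such questions for minimum cost flows on the acyclic tournament graph $G_d$. They showed that the number of dual feasible bases has minimum $1$ and maximum the Catalan number $C_{d-1}$. For the primal feasible bases, which are the standard pairs of the dual problem, they obtained the lower bound $2^{\lfloor(d-1)/6\rfloor}$ \cite[Theorem~5.7]{INI}. We know of no better bound valid for all generic supplies.\footnote{The abstract of the later article~\cite{JORSJ} also mentions a bound for this case, without its value. We have not been able to consult its text, so our comparisons are with~\cite{INI}.} They also asked whether the reduced Gr\"obner bases of the two problems always have polynomial size.

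More is known for special supplies. If all vertices but the last have positive supply, the feasible region is a Tesler polytope, which M\'esz\'aros, Morales and Rhoades~\cite{MMR} showed to be combinatorially a product of simplices with $(d-1)!$ vertices. Dugan~\cite{Dug} computed the face numbers when these supplies are nonnegative. The minimum turns out to require supplies of both signs along the graph. For bipartite networks the corresponding result is classical: a nondegenerate $m\times n$ transportation polytope with $m\le n$ has at least $n^{m-1}$ vertices, and this is attained (see Klee and Witzgall~\cite{KW}).

We show that the minimum for $G_d$ is a product over the complete binary tree with $d$ leaves. At $q=1$, the inequality between binary trees that we need is due to Fill~\cite{Fill}; it also follows from the optimality of Huffman trees for concave costs~\cite{GK}. Its equality case is in Cleary, Fischer and St.~John~\cite{CFS}. To treat faces of all dimensions we prove a coefficientwise $q$-analogue.

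Section~2 recalls the relation between feasible bases, $h$-polynomials and standard pairs. Section~3 expresses the minimum number of feasible bases of a pointed unimodular matrix in terms of flags of faces (Theorem~\ref{thm:unimod}). This complements the volume formula for the maximum in \cite[Theorem~3.3]{INI}. Section~4 contains the main result, the exact minimum for $G_d$ and its extension to $h$-vectors (Theorem~\ref{thm:main}). Section~5 treats the size of Gr\"obner bases (Theorems~\ref{thm:gbdual} and~\ref{thm:gbprimal}). Table~\ref{tab:summary} summarizes the results for $G_d$.

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|l|}
\hline
 & In \cite{INI} & In this paper\\ \hline
Fewest primal feasible bases & $\Omega(2^{\lfloor d/6\rfloor})$ & exactly $\mu_d=4^d/d^{\Theta(1)}$, see \eqref{eq:mu}\\
Generic supplies attaining the minimum & --- & all determined\\
Fewest faces of each dimension & --- & exact\\ \hline
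Largest Gr\"obner basis, dual problem & open & $\Theta(2^d)$\\
Largest Gr\"obner basis, primal problem & open & $2^{\Theta(d)}$\\ \hline
\end{tabular}
\caption{Minimum cost flow problems on the acyclic tournament graph with $d$ vertices.}
\label{tab:summary}
\end{table}

\section{Feasible bases and toric ideals}

Let $A$ be an $r\times n$ integer matrix of rank $r$ with columns $a_1,\dots,a_n$. In Sections~2--4 we assume that $A$ is \emph{unimodular}: its nonzero maximal minors have the same absolute value. We also assume that it is \emph{pointed}: $Ax=0$ and $x\ge0$ imply $x=0$. Then
\[
P_A(b):=\{x\in\RR^n\mid Ax=b,\ x\ge0\}
\]
is a nonempty polytope for each $b\in\cone(A)$. For polynomials in $q$, the notation $g\le h$ always refers to coefficientwise comparison. We put $[m]_q:=1+q+\dots+q^{m-1}$.

\subsection{Feasible bases and $h$-polynomials}

A \emph{basis} is a set $\tau$ of $r$ indices of independent columns. It is \emph{(primal) feasible} for $b$ if $b$ is a nonnegative combination of these columns. We write $N_A(b)$ for the number of feasible bases. A vector $b\in\cone(A)$ is \emph{generic} if it lies in no cone generated by fewer than $r$ columns.

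For generic $b$, the polytope $P_A(b)$ is simple of dimension $n-r$, and the supports of its vertices are exactly the feasible bases. The edges at the vertex with support $\tau$ are indexed by the elements $e\notin\tau$. The edge indexed by $e$ has as direction the unique $z\in\ker A$ supported on $\tau\cup\{e\}$ with $z_e=1$.

Take a linear function $\omega$ that is nonconstant on every edge. The \emph{index} of a vertex is the number of edges along which $\omega$ decreases from it. The \emph{$h$-polynomial} is
\[
h_{A,b}(q):=\sum_{v\text{ vertex}}q^{\operatorname{index}(v)}.
\]
If $f_k$ denotes the number of $k$-dimensional faces of $P_A(b)$, then
\begin{equation}\label{eq:fh}
\sum_{k\ge0}f_kz^k=h_{A,b}(1+z)
\end{equation}
(see \cite[Sections~3.4 and~8.3]{Zie}). Thus $h_{A,b}$ does not depend on $\omega$, it is multiplicative for products of polytopes, and $h_{A,b}(1)=N_A(b)$. A coefficientwise bound on $h_{A,b}$ gives a bound on every $f_k$.

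\subsection{Standard pairs of the dual problem}

After row operations and a permutation of columns, $A=(M\ I)$. The dual problem has the unimodular coefficient matrix $A^*=(I\ {-M\T})$, whose kernel is the row space of $A$. Its toric ideal is
\[
I_{A^*}=\langle x^u-x^v\mid A^*u=A^*v,\ u,v\in\ZZ^n_{\ge0}\rangle .
\]
Any $a\in P_A(b)$ can serve as its cost vector. If $u-v=A\T y$, then $a\cdot(u-v)=y\cdot b$, so the initial ideal $J_b:=\ini_a(I_{A^*})$ depends only on $b$. By complementary slackness, $b$ is generic exactly when all feasible programs with matrix $A^*$ and cost $a$ have unique optima. This is the genericity assumed in~\cite{INI}.

A \emph{standard pair} of a monomial ideal is a pair $(x^u,\sigma)$, with $\sigma$ disjoint from the support of $u$, such that the set of products of $x^u$ with monomials in the variables of $\sigma$ avoids the ideal and is maximal among sets of this form. The arithmetic degree, written $\adeg$, is the number of standard pairs. We use the following known facts.

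\begin{prop}[\cite{Stu,HT03}; see also \cite{INI}]\label{prop:known}
For a unimodular matrix, the binomials of its circuits form a Gr\"obner basis of its toric ideal for every term order, and all its monomial initial ideals are square-free. For generic $b$, the standard pairs of $J_b$ are the pairs $(1,\{1,\dots,n\}\setminus\tau)$ with $\tau$ a feasible basis for $b$. In particular $\adeg(J_b)=N_A(b)$.
\end{prop}

\begin{exmp}
Consider flows on $G_4$ with supplies $b=(2,-1,1,-2)$. The feasible bases are the four spanning trees consisting of $(1,2)$, $(3,4)$ and one arc from $\{1,2\}$ to $\{3,4\}$. The polytope is a tetrahedron, its $h$-polynomial is $[4]_q$, and
$J_b=\langle x_{12},\,x_{34},\,x_{13}x_{14}x_{23}x_{24}\rangle$.
\end{exmp}

\section{Minimum arithmetic degree for unimodular programming}

A \emph{flag} $\Phi$ is a chain $\{0\}=F_0\subset F_1\subset\dots\subset F_r=\cone(A)$ of faces with $\dim F_i=i$. Its \emph{blocks}
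\[
E_i:=\{e\mid a_e\in F_i\setminus F_{i-1}\}\qquad(1\le i\le r)
\]
partition $\{1,\dots,n\}$. A \emph{transversal} is a set containing exactly one element of each block. Every transversal is a basis. Put
\[
H_\Phi(q):=\prod_{i=1}^r[\,|E_i|\,]_q,\qquad \mu(A):=\min_\Phi H_\Phi(1).
\]

\begin{thm}\label{thm:unimod}
Let $A$ be pointed and unimodular. The minimum of $N_A(b)=\adeg(J_b)$ over all generic $b$ is $\mu(A)$. A generic $b$ attains it if and only if its feasible bases are the transversals of a flag $\Phi$ with $H_\Phi(1)=\mu(A)$. The bound $N_A(b)\ge\mu(A)$ also holds for nongeneric $b\in\cone(A)$.
\end{thm}

The proof uses two lemmas. The first realizes each flag by a lexicographic right-hand side. This is a standard device, used for transportation polytopes in~\cite{DKOS}.

\begin{lem}\label{lem:flag}
Let $\Phi$ be a flag. There is a vector $b$ whose coordinates with respect to every transversal of $\Phi$ are strictly positive. Every such $b$ is generic, its feasible bases are exactly the transversals, and $h_{A,b}=H_\Phi$.
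\end{lem}

\begin{proof}
Fix $e_i\in E_i$ and let $b=\sum_i\varepsilon^ia_{e_i}$. Consider any transversal $\{t_1,\dots,t_r\}$ with $t_i\in E_i$. In the span of $F_i$, the vectors $a_{e_i}$ and $a_{t_i}$ lie on the same side of $F_{i-1}$. Hence $a_{e_i}$ is a positive multiple of $a_{t_i}$ plus a linear combination of $a_{t_1},\dots,a_{t_{i-1}}$. The coefficient of $a_{t_i}$ in $b$ is therefore $\gamma_i\varepsilon^i+O(\varepsilon^{i+1})$ with $\gamma_i>0$. It is positive for small $\varepsilon>0$.

Now let $b$ be any vector with the stated property. Each transversal is the support of a vertex, and this vertex has exactly $n-r$ neighbours. There are $\sum_i(|E_i|-1)=n-r$ transversals that differ from the given one in a single element, and each gives a neighbour. The graph of a polytope is connected, so all vertices come from transversals. In particular no vertex has support smaller than $r$, and $b$ is generic.

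A nonempty face is determined by the union $\sigma$ of the supports of its vertices, and has dimension $|\sigma|-r$. The sets $\sigma$ that occur are those meeting every block. Thus
\[
\sum_kf_kz^k=\prod_i\frac{(1+z)^{|E_i|}-1}{z}=H_\Phi(1+z),
\]
and \eqref{eq:fh} gives $h_{A,b}=H_\Phi$.
\end{proof}

For a facet $F$ of $\cone(A)$, let $A_F$ consist of the columns in $F$, written in coordinates for the span of $F$. It is again pointed and unimodular, since its maximal minors are proportional to the minors of $A$ obtained by adding one fixed column outside $F$. Taking the determinant with $r-1$ independent columns of $F$ and rescaling, we get a linear form $\phi_F$ with
\begin{equation}\label{eq:width}
\phi_F(a_e)=0\quad(a_e\in F),\qquad \phi_F(a_e)=1\quad(a_e\notin F).
\end{equation}
The cone is defined by the inequalities $\phi_F\ge0$. In rank zero there is one basis, the empty set, and $h=1$.

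\begin{lem}\label{lem:facet}
Let $b$ be generic, and let $F$ be a facet for which $t:=\phi_F(b)$ is smallest. Let $E=\{e_0,\dots,e_{m-1}\}$ index the columns outside $F$, and put $b^{(j)}:=b-ta_{e_j}$. Then each $b^{(j)}$ lies in $F$ and is generic for $A_F$. The feasible bases for $b$ that meet $E$ exactly in $e_j$ are the sets $\tau\cup\{e_j\}$ with $\tau$ a feasible basis of $A_F$ for $b^{(j)}$. Moreover
\begin{equation}\label{eq:rec}
h_{A,b}(q)\ \ge\ \sum_{j=0}^{m-1}q^j\,h_{A_F,b^{(j)}}(q).
\end{equation}
\end{lem}

\begin{proof}
Genericity gives $t>0$. For every facet $F'$, \eqref{eq:width} and the choice of $F$ give
$\phi_{F'}(b^{(j)})\ge\phi_{F'}(b)-t\ge0$. Also $\phi_F(b^{(j)})=0$, so $b^{(j)}\in F$. If $b^{(j)}$ lay in a cone generated by fewer than $r-1$ columns, adding $a_{e_j}$ would contradict the genericity of $b$.

Every $x\in P_A(b)$ satisfies $\sum_{e\in E}x_e=t$. Let $Q_j$ be the face on which $x_e=0$ for all $e\in E\setminus\{e_j\}$. The faces $Q_j$ are pairwise disjoint, and $Q_j$ is a copy of $P_{A_F}(b^{(j)})$. This proves the assertion about bases.

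To prove \eqref{eq:rec}, use $\omega(x)=\sum_i i\,x_{e_i}+\varepsilon\omega'(x)$, where $\omega'$ is nonconstant on every edge and $\varepsilon>0$ is small. Consider an edge direction $z$ at a vertex of $Q_j$. It satisfies $\sum_{e\in E}z_e=0$. If the edge is indexed by an element outside $E$, then $z_{e_j}=0$, so the edge lies in $Q_j$. If it is indexed by $e_i$ with $i\ne j$, then $z_{e_i}=1$ and $z_{e_j}=-1$, so $\omega$ decreases along it exactly when $i<j$. The index of the vertex in $P_A(b)$ is therefore $j$ plus its index in $Q_j$. Summing over the vertices of all the $Q_j$ gives \eqref{eq:rec}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unimod}]
By Lemma~\ref{lem:flag}, the value $\mu(A)$ is attained. We prove the lower bound and its equality case by induction on $r$, the case $r=0$ being trivial. In the notation of Lemma~\ref{lem:facet},
\[
N_A(b)\ \ge\ \sum_{j=0}^{m-1}N_{A_F}(b^{(j)})\ \ge\ m\,\mu(A_F)\ \ge\ \mu(A).
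\]
The last step holds because a flag of $F$ extends to a flag of $\cone(A)$ with last block $E$.

Suppose equality holds throughout. Then no feasible basis contains two elements of $E$. By induction, the feasible bases for $b^{(0)}$ are the transversals of a flag of $F$ with $\mu(A_F)$ transversals. Let $\tau$ be one of them and let $j\ne0$. From the vertex with support $\tau\cup\{e_0\}$, follow the edge indexed by $e_j$. The support of its other end contains $e_j$ and is contained in $\tau\cup\{e_0,e_j\}$. It cannot contain $e_0$, so it is $\tau\cup\{e_j\}$. Hence all $m\,\mu(A_F)=N_A(b)$ transversals of the extended flag are feasible, and there are no other feasible bases. The converse is immediate.

Finally, let $b\in\cone(A)$ be arbitrary. The cones of the bases are closed and finite in number, so every basis feasible for a sufficiently close generic vector is feasible for $b$.
\end{proof}

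\section{Standard pairs of dual minimum cost flow problems}

The graph $G_d$ has vertices $1,\dots,d$ and an arc $(i,j)$ for each $i<j$. For supplies $b=(b_1,\dots,b_d)$ with sum zero, put $s_p:=b_1+\dots+b_p$ and $s_0:=0$. Note that $s_d=0$. An arc $(i,j)$ \emph{crosses the gap $p$} if $i\le p<j$. Flow conservation is equivalent to
\begin{equation}\label{eq:cuts}
\sum_{i\le p<j}x_{ij}=s_p\qquad(1\le p\le d-1).
\end{equation}
The matrix $A_d$ of this system is the fundamental cutset matrix used in \cite[Section~5]{INI}, where $s_p$ is written $\widetilde b_{p,p+1}$. It is pointed and totally unimodular, and its bases are the spanning trees. Its columns are nonnegative and include the unit vectors, so its cone is the orthant $s\ge0$. We identify $b$ with $(s_1,\dots,s_{d-1})$, and write $N(b)$ and $h_b$ for $N_{A_d}(b)$ and $h_{A_d,b}$.

\subsection{Supplies defined by binary trees}

Let $B$ be an ordered binary tree with leaves $1,\dots,d$ from left to right; every internal node has two children. The \emph{weight} of a node is the number of leaves below it, a leaf having weight $1$. An internal node $v$ splits an interval $\{\lambda+1,\dots,\rho\}$ of leaves into
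\[
L_v=\{\lambda+1,\dots,p\}\quad\text{and}\quad R_v=\{p+1,\dots,\rho\}.
\]
We write $\lambda(v),p(v),\rho(v)$ for these three numbers. Every gap equals $p(v)$ for exactly one $v$. If $\lambda(v)>0$, the gap $\lambda(v)$ belongs to a proper ancestor of $v$, and so does $\rho(v)$ if $\rho(v)<d$.

Read from the top, a flag of the orthant sets the coordinates $s_p$ to zero one at a time. Each step splits an interval of vertices into two parts, and its block consists of all arcs between these parts. A flag therefore determines a tree $B$, with blocks $L_v\times R_v$, and every $B$ arises in this way. A transversal of $B$ chooses one arc from each $L_v\times R_v$. The polynomial of the flag is
\[
H_B(q):=\prod_{v\text{ internal}}[\,|L_v||R_v|\,]_q .
\]
It has degree $\binom d2-(d-1)$, since the blocks partition the arcs. Define
\[
\mathcal K_B:=\{\,b\mid s_{p(v)}>s_{\lambda(v)}+s_{\rho(v)}\text{ for every internal node }v\,\}.
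\]

\begin{prop}\label{prop:tree}
A vector $b$ lies in $\mathcal K_B$ if and only if it is generic and its feasible bases are the transversals of $B$. In that case $h_b=H_B$. The vector given by $s_{p(v)}=2^{\operatorname{depth}(v)}$ lies in $\mathcal K_B$.
\end{prop}

\begin{proof}
Let $b\in\mathcal K_B$, and let $x$ be the solution of \eqref{eq:cuts} supported on a transversal $\{e_v\}$. We show that $x_{e_v}>0$, working down from the root. Write $\lambda,p,\rho$ for $\lambda(v),p(v),\rho(v)$. Apart from $e_v$, an arc of the transversal that crosses $p$ belongs to a proper ancestor of $v$. Such an arc has an end outside $L_v\cup R_v$, so it crosses $\lambda$ or $\rho$. All arcs of the transversal crossing $\lambda$ or $\rho$ belong to proper ancestors of $v$, and carry positive flow by induction. Hence $x_{e_v}\ge s_p-s_\lambda-s_\rho>0$, and Lemma~\ref{lem:flag} applies.

Conversely, suppose $b$ is generic and all transversals are feasible. Fix $v$, and start from the transversal $\{(i,i+1)\mid1\le i<d\}$. Replace $(\lambda,\lambda+1)$ by $(\lambda,p+1)$ if $\lambda>0$, and replace $(\rho,\rho+1)$ by $(p,\rho+1)$ if $\rho<d$. Each new arc is in the same block as the arc it replaces. In the resulting transversal the new arcs carry $s_\lambda$ and $s_\rho$, so $(p,p+1)$ carries $s_p-s_\lambda-s_\rho$. This must be positive.

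For the last statement, the gaps among $\lambda(v)$ and $\rho(v)$ belong to distinct proper ancestors of $v$. If $v$ has depth $k$, they contribute at most $2^{k-1}+2^{k-2}<2^k$.
\end{proof}

\begin{exmpc}
Here $(s_1,s_2,s_3)=(2,1,2)$, which is the vector of Proposition~\ref{prop:tree} for the tree $((1,2),(3,4))$. For the tree $(1,(2,(3,4)))$, the cone $\mathcal K_B$ is $0<s_1<s_2<s_3$. It gives the Tesler polytopes, with $h_b=[3]_q[2]_q$ and six vertices.
\end{exmpc}

\subsection{The minimum number of feasible bases and faces}

The \emph{complete binary tree} $B_d$ has nodes $1,\dots,2d-1$, and node $i<d$ has children $2i$ and $2i+1$. Its weights are given by $w_i=1$ for $i\ge d$ and $w_i=w_{2i}+w_{2i+1}$ for $i<d$. Downward induction shows that $w_1\ge w_2\ge\dots\ge w_{2d-1}$. Put
\[
H_d(q):=H_{B_d}(q)=\prod_{i=1}^{d-1}[w_{2i}w_{2i+1}]_q,\qquad \mu_d:=H_d(1).
\]

\begin{thm}\label{thm:main}
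Consider flows on $G_d$, where $d\ge2$.
\begin{enumerate}
\item[(i)] Every generic $b$ satisfies $h_b\ge H_d$, with equality on $\mathcal K_{B_d}$. Hence, for every $k$, the minimum number of $k$-dimensional faces of the flow polytope over generic $b$ is the coefficient of $z^k$ in $H_d(1+z)$.
\item[(ii)] Every feasible $b$ has at least $\mu_d$ primal feasible bases. A generic $b$ satisfies $\adeg(J_b)=N(b)=\mu_d$ if and only if $b\in\mathcal K_B$ for a tree $B$ obtained from $B_d$ by exchanging the two subtrees at some nodes.
\item[(iii)] Let $\ell=\lfloor\log_2d\rfloor$ and $d_j=2^j+(d\bmod2^j)$. Then
\begin{equation}\label{eq:mu}
\mu_d=4^{d-1-\ell}\prod_{j=0}^{\ell-1}\frac{d_j}{d_{j+1}-d_j},
\qquad\text{and}\qquad
\frac{4^{d-1}}{d^2}\le\mu_d\le\frac{4^{d-1}}{d^{1.83}}.
\end{equation}
If $d$ is a power of two, then $\mu_d=4^{d-1}/d^2$.
\end{enumerate}
\end{thm}

\begin{table}[ht]
\centering
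\begin{tabular}{|c||r|r|r|r|r|r|r|r|r|r|}
\hline
$d$&3&4&5&6&7&8&9&10&12&16\\ \hline
$2^{\lfloor(d-1)/6\rfloor}$&1&1&1&1&2&2&2&2&2&4\\ \hline
$\mu_d$&2&4&12&32&96&256&960&3072&32768&4194304\\ \hline
\end{tabular}
\caption{The lower bound of \cite{INI} and the exact minimum.}
\end{table}

We need two facts about binary trees. The first is proved in Section~\ref{sec:q}. The second is the case $c=0$ of \cite[Corollary~4.2]{CFS}, combined with \cite[Lemma~4.17]{CFS}, and is needed only for the equality case in (ii).

\begin{thm}\label{thm:q}
Every binary tree $B$ with $d$ leaves satisfies $H_B\ge H_d$.
\end{thm}

\begin{lem}[\cite{Fill,CFS}]\label{lem:unique}
Up to exchanges of subtrees at nodes, $B_d$ is the unique binary tree with $d$ leaves that minimizes the product of the weights of the internal nodes.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) We use induction on $d$, starting from $h=H_1=1$ for one vertex. Choose a gap $p$ with $s_p$ smallest, and apply Lemma~\ref{lem:facet} to the facet $F$ on which the $p$-th coordinate vanishes. There are $m=p(d-p)$ arcs crossing $p$, and $A_F$ is the direct sum of $A_p$ and $A_{d-p}$. Each $b^{(j)}$ is generic for $A_F$, so both of its components are generic. Thus $P_{A_F}(b^{(j)})$ is a product of generic flow polytopes of $G_p$ and $G_{d-p}$. By \eqref{eq:rec} and induction,
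\[
h_b\ \ge\ [p(d-p)]_q\,H_p\,H_{d-p}.
\]
The right side is $H_B$ for the tree whose root has subtrees $B_p$ and $B_{d-p}$. Theorem~\ref{thm:q} now gives $h_b\ge H_d$. Proposition~\ref{prop:tree} gives equality on the nonempty cone $\mathcal K_{B_d}$, and \eqref{eq:fh} gives the statement about faces.

(ii) By Theorem~\ref{thm:q}, $\mu(A_d)=\min_BH_B(1)=\mu_d$. Theorem~\ref{thm:unimod} gives the lower bound. Together with Proposition~\ref{prop:tree}, it shows that the generic minimizers form the union of the cones $\mathcal K_B$ with $H_B(1)=\mu_d$. Every node except the root is a child of one internal node, so
\begin{equation}\label{eq:prod}
\prod_{v\text{ internal}}(|L_v|+|R_v|)=d\,H_B(1).
\end{equation}
Lemma~\ref{lem:unique} therefore identifies these trees.

(iii) Equation \eqref{eq:prod} gives
\begin{equation}\label{eq:ratio}
\mu_d=\frac{4^{d-1}}{d^2}\prod_{v\text{ internal}}\frac{(|L_v|+|R_v|)^2}{4|L_v||R_v|}.
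\end{equation}
The tree $B_d$ arises from $B_{2^\ell}$ by giving two children to each of its first $d-2^\ell$ leaves. Consequently the two subtrees at its root are $B_{d_{\ell-1}}$ and $B_{d_\ell-d_{\ell-1}}$, in some order. Here $d_\ell=d$, $d_0=1$, and $d_{j+1}-d_j\in\{2^j,2^{j+1}\}$. When the number of leaves is a power of two, every node splits evenly and contributes $1$ to \eqref{eq:ratio}. Repeating the decomposition, we find that the product in \eqref{eq:ratio} equals
\[
\prod_{j=0}^{\ell-1}\frac{d_{j+1}^2}{4d_j(d_{j+1}-d_j)}
=\frac{d^2}{4^\ell}\prod_{j=0}^{\ell-1}\frac{d_j}{d_{j+1}-d_j}.
\]
This proves the formula. Since $2^j\le d_j<2^{j+1}$, the ratio $d_j/(d_{j+1}-d_j)$ lies in $[1/2,2]$, so each factor on the left lies in $[1,9/8]$. The bounds follow from $(9/8)^\ell\le d^{0.17}$.
\end{proof}

Genericity cannot be dropped from (i). For $b=(1,0,\dots,0,-1)$ the vertices are the $2^{d-2}$ directed paths from $1$ to $d$, and $2^{d-2}<\mu_d$ already for $d=5$. Nor does (i) extend to the differences of consecutive coefficients. For $d=6$, the coefficients of $H_6=[8]_q[4]_q$ begin $1,2,3,4$, whereas the tree with two subtrees of weight $3$ gives $[9]_q[2]_q^2$, whose coefficients begin $1,3,4,4$.

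\subsection{An inequality for products of $q$-integers}\label{sec:q}

We prove Theorem~\ref{thm:q} by changing one or two factors at a time. The intermediate products have varying degrees, so we use an order weaker than $\le$. For a polynomial $g$, let $g_k$ be its coefficient of $q^k$, with $g_k=0$ for $k<0$. Define
\[
g'\preceq g\quad\Longleftrightarrow\quad\max_{k\le t}g'_k\le\max_{k\le t}g_k\ \text{ for all }t.
\]
This relation is transitive and is implied by $g'\le g$. Products of $q$-integers are symmetric and unimodal \cite[Proposition~1]{Sta}. For two such products of the same degree, $g'\preceq g$ therefore implies $g'\le g$.

The next lemma is proved by comparing sums over intervals, in the spirit of Birnbaum's comparison of peakedness~\cite{Bir}.

\begin{lem}\label{lem:two}
Let $\alpha,\beta,\alpha',\beta'$ be positive integers with $\alpha'\le\min(\alpha,\beta)$ and $\alpha'\beta'\le\alpha\beta$. For every product $R$ of $q$-integers,
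\[
[\alpha']_q[\beta']_q\,R\ \preceq\ [\alpha]_q[\beta]_q\,R .
\]
\end{lem}

\begin{proof}
Assume $\alpha\le\beta$. Let $g=[\alpha]_q[\beta]_q$ and $g'=[\alpha']_q[\beta']_q$, of degrees $D$ and $D'$. With $y_+:=\max(y,0)$, we have
\[
g_k=\min(k+1,\alpha,D+1-k)_+,\qquad g'_k=\min(k+1,\alpha',\beta',D'+1-k)_+.
\]
If $D'\le D$, then $g'\le g$ and we are done. So let $D'>D$, which forces $\beta'>\beta\ge\alpha'$. For an integer interval $I$, put $g(I):=\sum_{k\in I}g_k$, and similarly for $g'$.

\medskip
\noindent\emph{(a) If $I=[u,v]$ and $u+v\le D$, then $g'(I)\le g(I)$.}

Let $\kappa=D+1-\alpha'$. The formulas above give $g'_k\le g_k$ for $k\le\kappa$, and $g'_k\ge g_k$ for $k>\kappa$. This settles the case $v\le\kappa$. If $v>\kappa$, then $u\le D-v<\alpha'-1$, so $g'_k=(k+1)_+\ge g_k$ for $k<u$. Thus $g'_k\ge g_k$ for all $k\notin I$. The total sums satisfy $\alpha'\beta'\le\alpha\beta$, and the claim follows.

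\medskip
\noindent\emph{(b) If $I$ and $J=[u,v]$ both have $L$ elements and $u+v\in\{D-1,D\}$, then $g'(I)\le g(J)$.}

The coefficient sequence of $g$ is the sum of the indicator functions of the intervals $[i,D-i]$ for $0\le i<\alpha$. Each of them contains $J$ or is contained in $J$. Decomposing $g'$ in the same way, we obtain
\[
g(J)=\sum_{i=0}^{\alpha-1}\min(L,D+1-2i),\qquad
g'(I)\le\sum_{i=0}^{\alpha'-1}\min(L,D'+1-2i).
\]
If $L\le D+1-2(\alpha'-1)$, then $g(J)\ge\alpha'L\ge g'(I)$. Otherwise $(D+1-2i-L)_+=0$ for $i\ge\alpha'$, and
\[
g(J)=\alpha\beta-\sum_{i=0}^{\alpha'-1}(D+1-2i-L)_+
\ \ge\ \alpha'\beta'-\sum_{i=0}^{\alpha'-1}(D'+1-2i-L)_+\ \ge\ g'(I).
\]

\medskip
Now let $e=\deg R$. As $R$ is symmetric and unimodal, $R=\sum_{0\le j\le e/2}c_j(q^j+\dots+q^{e-j})$ with $c_j\ge0$. Hence
\[
(gR)_k=\sum_jc_j\,g([k-e+j,\,k-j]),
\]
and likewise for $g'$. The endpoints of each interval here have sum $2k-e$. Put $k_0=\lfloor(D+e)/2\rfloor$. For $k\le k_0$, (a) gives $(g'R)_k\le(gR)_k$. For $k>k_0$, (b) gives $(g'R)_k\le(gR)_{k_0}$. These inequalities imply $g'R\preceq gR$.
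\end{proof}

The following is the case of equal leaf weights of a known property of Huffman trees~\cite{GK}. We include its short proof.

\begin{lem}\label{lem:sums}
Let $u_1\ge\dots\ge u_{2d-1}$ be the weights of the nodes of a binary tree with $d$ leaves. Then $\sum_{i\ge j}u_i\ge\sum_{i\ge j}w_i$ for every $j$.
\end{lem}

\begin{proof}
Call the two sums $U_j$ and $W_j$. They agree for $j\ge d$, where only leaves occur. Let $j<d$. The $j-1$ heaviest nodes are internal, and they include all their own ancestors. Deleting them leaves $j$ subtrees whose roots have total weight $d$. Therefore $u_j+\dots+u_{2j-1}\ge d$. In $B_d$ these roots are precisely the nodes $j,\dots,2j-1$, so $w_j+\dots+w_{2j-1}=d$. By downward induction, $U_j\ge d+U_{2j}\ge d+W_{2j}=W_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:q}]
For a nondecreasing list $x=(x_1,\dots,x_{2d-2})$ of positive integers, put
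\[
\Pi(x):=\prod_{i=1}^{d-1}[x_{2i-1}x_{2i}]_q .
\]
Let $x$ and $y$ be the sorted weights of the nodes other than the root in $B$ and $B_d$, respectively. Since $y_i=w_{2d-i}$, we have $\Pi(y)=H_d$.

We first show that $\Pi(x)\preceq H_B$. The product $H_B$ comes from pairing the entries of $x$ as siblings. If $x_1$ and $x_2$ are not paired with each other, let $x_i$ and $x_j$ be their partners. Replace $[x_1x_i]_q[x_2x_j]_q$ by $[x_1x_2]_q[x_ix_j]_q$. By Lemma~\ref{lem:two}, this does not increase the product in the order $\preceq$. Continuing with $x_3,x_4$, and so on, we reach $\Pi(x)$.

Next put $\Delta_t:=\sum_{i\le t}(x_i-y_i)$. By Lemma~\ref{lem:sums}, all $\Delta_t\ge0$. We show that $\Pi(y)\preceq\Pi(x)$ for every sorted list $x$ with this property, by induction on $\sum_t\Delta_t$. If this sum is zero, then $x=y$. Otherwise let $i$ be the first index with $\Delta_i>0$. Then $x_i>y_i$ and $x_t=y_t$ for $t<i$. So lowering $x_i$ by one keeps the list positive and sorted.

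If $\Delta_t>0$ for all $t\ge i$, we make only this change, and one factor of $\Pi(x)$ decreases coefficientwise. Otherwise let $j>i$ be the first index with $\Delta_j=0$. Then $x_j<y_j$, and $y_j\le y_{j+1}\le x_{j+1}$ if $j<2d-2$. We lower $x_i$ by one and raise $x_j$ by one. The list remains sorted, and
\[
(x_i-1)(x_j+1)<x_ix_j .
\]
If $i$ and $j$ belong to the same pair, one factor again decreases coefficientwise. If not, their factors $[\alpha]_q$ and $[\beta]_q$ satisfy $\alpha\le\beta$, and they are replaced by $[\alpha']_q$ and $[\beta']_q$ with $\alpha'<\alpha$ and $\alpha'\beta'<\alpha\beta$. Lemma~\ref{lem:two} then applies.

In every case the new list $x'$ satisfies $\Pi(x')\preceq\Pi(x)$. Its numbers $\Delta_t$ are nonnegative and have smaller sum, which completes the induction. We conclude that $H_d\preceq\Pi(x)\preceq H_B$. Since $H_d$ and $H_B$ have the same degree, $H_d\le H_B$.
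\end{proof}

\section{The largest Gr\"obner bases of the two problems}

Problems~4.12 and~5.5 of \cite{INI} ask whether the reduced Gr\"obner bases for the primal and dual problems on $G_d$ have size polynomial in $d$. We show that both answers are negative. Recall that the size of a reduced Gr\"obner basis is the number of minimal generators of the initial ideal. For a set $E$ of arcs, we write $x^E:=\prod_{e\in E}x_e$.

\subsection{The dual problem}

\begin{thm}\label{thm:gbdual}
For $d\ge4$, the largest reduced Gr\"obner basis of $I_{A_d^*}$ has at least $2^{d-4}$ and at most $2^{d-1}-1$ elements.
\end{thm}

\begin{proof}
For a nonempty proper set $S$ of vertices, let $\delta^+(S)$ and $\delta^-(S)$ be the sets of arcs leaving and entering $S$. The circuits of $A_d^*$ are the cutsets of $G_d$, with binomials $x^{\delta^+(S)}-x^{\delta^-(S)}$. There are $2^{d-1}-1$ of them up to sign, so Proposition~\ref{prop:known} gives the upper bound.

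Take $b_1=3$, $b_2=1$, $b_{d-1}=-1$, $b_d=-3$, and all other supplies zero. Perturb $b$ slightly, keeping its sum zero, so that $b(S):=\sum_{i\in S}b_i$ is nonzero for every nonempty proper $S$. Then $b$ is generic. For any flow with supplies $b$, the flow on $\delta^+(S)$ exceeds that on $\delta^-(S)$ by $b(S)$. Hence $J_b$ is generated by the monomials $x^{\delta^+(S)}$ with $b(S)>0$.

Consider the $2^{d-4}$ sets $S$ that contain $1$ and $d-1$ but neither $2$ nor $d$. Each has $b(S)>0$. It suffices to show that $b(S')>0$ and $\delta^+(S')\subseteq\delta^+(S)$ imply $S'=S$.

No arc of $\delta^+(S)$ has tail $2$. Thus $2\in S'$ would force $S'=\{2,\dots,d\}$, which has negative supply. No arc of $\delta^+(S)$ has head $d-1$. Thus $d-1\notin S'$ would force $S'=\{d\}$, which also has negative supply. So $2\notin S'$ and $d-1\in S'$, and now $b(S')>0$ requires $1\in S'$ and $d\notin S'$. For $i\in S'$, the arc $(i,d)$ lies in $\delta^+(S')$, so $i\in S$. For $j\notin S'$, the arc $(1,j)$ lies in $\delta^+(S')$, so $j\notin S$. Hence $S'=S$.
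\end{proof}

\subsection{The primal problem}

\begin{thm}\label{thm:gbprimal}
For $d\ge10$, the largest reduced Gr\"obner basis of the toric ideal $I_{A_d}$ has at least $4^{\lfloor d/5\rfloor}$ and at most $\binom d2 8^{d-1}$ elements.
\end{thm}

\begin{proof}
Let $k=\lfloor d/5\rfloor$. Call the first $k$ vertices $u_i$, with $i\in\ZZ/k\ZZ$, and call $4k$ later vertices $v_{i,t}$, with $1\le t\le4$. Give cost $1$ to the arcs $(u_i,v_{i,t})$, cost $0$ to the arcs $(u_{i+1},v_{i,t})$, and cost $k+1$ to all other arcs. Break ties by any term order. A monomial lies outside the initial ideal exactly when its exponent vector is the least integer flow with its supplies.

For each of the $4^k$ functions $t\colon\ZZ/k\ZZ\to\{1,2,3,4\}$, let $E_t=\{(u_i,v_{i,t(i)})\mid i\in\ZZ/k\ZZ\}$. The monomial $x^{E_t}$ is in the initial ideal, because the arcs $(u_{i+1},v_{i,t(i)})$ meet the same supplies at cost zero. These arcs and $E_t$ together form a cycle of length $2k$.

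Let $E$ be a proper subset of $E_t$. An integer flow with the same supplies as $E$ and cost at most $|E|$ uses only arcs of cost $0$ or $1$. All such arcs go from a vertex $u_i$ to a vertex $v_{j,t}$, so the flow is a perfect matching of the ends of $E$ within the cycle above. These ends induce a forest in the cycle, and a forest has at most one perfect matching. Thus $x^E$ is not in the initial ideal, and every $x^{E_t}$ is a minimal generator.

For the upper bound, each minimal generator is a variable times a square-free monomial outside the initial ideal. By \cite[Proposition~4.13 and Theorem~4.15]{INI}, there are at most $C_{d-1}\le4^{d-1}$ spanning trees such that every monomial outside the ideal is supported on one of them. Each tree has $2^{d-1}$ subsets, which gives the bound.
\end{proof}

By Proposition~\ref{prop:tree} and Cayley's formula, the maximum of $N(b)$ over generic $b$ lies between $(d-1)!$ and $d^{d-2}$. We leave its growth rate open.

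\begin{prob}
Does $\bigl(\max_bN(b)/d!\bigr)^{1/d}$ converge, where $b$ ranges over the generic supplies on $G_d$? If so, what is the limit?
\end{prob}

\end{document}
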